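\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Accordant Clustering under Stability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An accordant clustering keeps a prescribed fraction of several predefined groups together. Dhurandhar, Ackerman and Wang gave a recovery guarantee for accordant $k$-means under three assumptions: the unconstrained problem is approximation stable, the constraint costs little, and the clusters have large cores. We replace all three with stability among accordant clusterings. If every accordant $(1+\gamma)$-approximation is $\epsilon$-close to the accordant optimum, a deterministic algorithm finds an accordant clustering with error $O(\epsilon/\gamma)$ in time $n^{O(1/\gamma^2)}$, for any number of clusters and groups. If the optimal clusters have at least $\epsilon n$ points, the error is below $\epsilon$ and the algorithm is an approximation scheme. Under Gap-ETH, the exponent $1/\gamma^2$ is optimal for error $O(\epsilon/\gamma)$.
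\end{abstract}

\section{Introduction}

Data often arrive already divided into groups, such as patients on different treatments or students at different schools. A clustering says something about a group when a large part of that group falls in one cluster. Dhurandhar, Ackerman and Wang~\cite{DAW} formalized this as $(r,t)$-accordant clustering: at least $r$ groups must each have a $t$ fraction of their points in a single cluster.

Their main theorem concerns Akmeans, a variant of Lloyd's method. It assumes that all clusterings within a factor $\alpha$ of the unconstrained optimum are $\epsilon$-close to it, that some near-optimal clustering is accordant, and that this clustering has cores of at least $\epsilon' n$ points. It concludes that Akmeans is $2\epsilon$-close to the best accordant clustering with probability at least $1-ke^{-\epsilon' k}$.

This leaves two gaps. First, cores are disjoint, so $\epsilon' k\le 1$ and the probability bound is negative for every $k\ge3$. Second, the assumptions force the accordant optimum to be almost the same as the unconstrained one. They exclude the data on which the groups change the answer.

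We close both gaps. Our main theorem assumes only that near-optimal \emph{accordant} clusterings are close to the accordant optimum. Its algorithm is deterministic and polynomial in $k$. We also obtain the conclusion of~\cite{DAW} with certainty under its original assumptions. Lastly, we prove a lower bound that matches the exponent in the running time of our main algorithm.

\section{Clustering Framework}

\subsection{Formal Framework and Definitions}

The input is a multiset $X\subset\mathbb Q^d$ of $n$ points, partitioned into groups $X_1,\dots,X_m$, together with $2\le k\le n$, $0\le r\le m$ and $t\in(0,1]$. A \emph{clustering} is a partition $C=(C_1,\dots,C_k)$ of $X$. We allow empty clusters throughout. Write $\mu(S)$ for the mean of $S$, and put
\[
\Phi(S)=\sum_{x\in S}\|x-\mu(S)\|^2,\qquad \Phi(C)=\sum_i\Phi(C_i).
\]
We often use the identity
\begin{equation}\label{mean}
\sum_{x\in S}\|x-c\|^2=\Phi(S)+|S|\,\|\mu(S)-c\|^2 .
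\end{equation}
The distance between clusterings is $\dist(C,C')=\min_\sigma\frac1n\sum_i|C_i\setminus C'_{\sigma(i)}|$, where $\sigma$ ranges over permutations. It is symmetric and satisfies the triangle inequality.

\begin{definition}[Accordance~\cite{DAW}]
A \emph{witness} for $X_g$ is a set of $q_g=\lceil t|X_g|\rceil$ points of $X_g$ that lie in one cluster. A clustering is \emph{accordant} if at least $r$ groups have a witness.
\end{definition}

Merging clusters preserves accordance. Fix an optimal accordant clustering $A$, and let $W=\Phi(A)$, $n_i=|A_i|$ and $\mu_i=\mu(A_i)$. Let $C^*$ be an optimal unconstrained clustering, of cost $\OPT\le W$. Upper bounds on running time omit a fixed polynomial in the input length.

\subsection{Contrast with Other Guarantees}

Without constraints, Balcan, Blum and Gupta~\cite{BBG} obtain error $O(\epsilon/\gamma)$ in polynomial time under $(1+\gamma,\epsilon)$-approximation stability. Awasthi, Blum and Sheffet~\cite{ABS} give an approximation scheme when deleting a center is expensive, and hence error $\epsilon$ when the clusters are large. Later work gives faster or simpler schemes~\cite{CS,GJK} and constant factors under weaker stability~\cite{Anand,CGLSS}. These analyses rely on the freedom to reassign a single point. An accordant clustering lacks that freedom, and its clusters can overlap heavily even when it is stable.

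With constraints, the schemes of Ding and Xu~\cite{DX} and of Bhattacharya, Jaiswal and Kumar~\cite{BJK} list candidate centers and solve an assignment problem for each candidate. They apply to accordance, but take time exponential in $k$. The closest work on stability among feasible clusterings is by Dick et al.~\cite{Dick}. They treat bounds on cluster sizes, and their $k$-means result requires all sizes to be within a constant factor of each other. We know of no earlier algorithm polynomial in $k$ that recovers an accordant clustering from stability among accordant clusterings.

We borrow several ideas. The penalty-based assignment is from~\cite{DAW}, and the threshold graph with good and bad points is from~\cite{BBG}. The principle that only a few clusters of a stable instance need guessing appears in~\cite{ABS,CS,CGLSS}. Approximating a mean by a small sample goes back to Maurey and to Inaba, Katoh and Imai~\cite{IKI}.

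\section{Stable Accordant $k$-means}

\subsection{Description}

For a nonempty cluster $P_i$ of a clustering $P$, let $D_i(P)$ be the distance from its mean to the nearest mean of another nonempty cluster, or $\infty$ if there is none. Call $P_i$ \emph{$\lambda$-isolated} if it is nonempty and $|P_i|D_i(P)^2>\lambda$. Let $\nu_\lambda(P)$ count the clusters, including empty ones, that are not $\lambda$-isolated.

The algorithm starts from a constant-factor solution $V$. If almost all clusters of $V$ are isolated, a few corrections to its means give a near-optimal cost. Otherwise a center of $A$ can be freed cheaply. Stability then forbids two groups from both having many points in one cluster of $A$, so the group labels can separate clusters that overlap.

The parameters are $\gamma\in(0,1]$, $\epsilon\ge1/n$, an integer $h\ge1$ and an accuracy $\eta\in(0,\gamma]$. The defaults are $h=1$ and $\eta=\gamma$. The absolute constant $\rho\ge5$ and the routines \textsc{Assign} and \textsc{Repair} come from Lemma~\ref{assign}.

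\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute an accordant $V$ with $U:=\Phi(V)\le\rho W$. If $U=0$, return $V$.
\item Set
\[
\lambda=\frac{\gamma U}{\rho h},\quad H=\frac{300\rho h}{\gamma},\quad
\theta=\frac{\eta}{28\rho},\quad L=\Big\lceil\frac{256H}{\theta}\Big\rceil,\quad
s=\lceil\epsilon n\rceil,\quad \delta^2=\frac{\gamma U}{300\rho s}.
\]
\item If $\nu_{\lambda/32}(V)\le H$, return the cheapest clustering $\textsc{Assign}(c)$ over all tuples $c=(c_1,\dots,c_k)$ built as follows.
\begin{enumerate}
\item Let $b_i=\mu(V_i)$, or any data point if $V_i$ is empty. Replace at most $L$ of the $b_i$ by data points, and set $c=b$.
\item At most $L$ times, choose an index $i$, a point $x\in X$ and integers $|p|\le n$ and $1\le q\le nL$, and add $\frac pq(x-b_i)$ to $c_i$.
\end{enumerate}
\item Otherwise do the following.
\begin{enumerate}
\item \emph{Mark} a point if at least $2s$ points of its group, counting itself, lie within $2\delta$ of it.
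\item Join two points at distance at most $2\delta$, unless both are marked and they belong to different groups.
\item While this graph has an induced path on three vertices, delete all three.
\item Take the $k$ largest remaining components as clusters, or all of them if there are fewer. Place the other points arbitrarily, apply \textsc{Repair}, and return the result.
\end{enumerate}
\end{enumerate}

\subsection{Feasibility and Time Complexity}

\begin{lem}\label{assign}
Each of the following can be computed deterministically in polynomial time.
\begin{enumerate}
\item[(a)] For centers $c$, an accordant clustering $C=\textsc{Assign}(c)$ minimizing $\sum_i\sum_{x\in C_i}\|x-c_i\|^2$.
\item[(b)] For a clustering $C$, an accordant clustering $\textsc{Repair}(C)$ at distance at most $2\dist(C,A)$ from $A$.
\item[(c)] An accordant clustering of cost at most $\rho W$, for an absolute constant $\rho\ge5$.
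\end{enumerate}
\end{lem}

\begin{proof}
Consider arbitrary costs $p(x,i)$ for placing $x$ in cluster $i$, with penalties $p(x,i)-\min_jp(x,j)$. The price of group $g$ is the minimum over $i$ of the sum of its $q_g$ smallest penalties for $i$. Every accordant clustering pays at least $\sum_x\min_jp(x,j)$ plus the $r$ smallest prices. The groups are disjoint, so this bound is attained by placing the corresponding $r$ witnesses and giving every other point its cheapest cluster. This proves (a).

For (b), let $p(x,i)$ be $0$ if $x\in C_i$ and $1$ otherwise. Every relabeling of $A$ is feasible, so the result is within $\dist(C,A)$ of $C$.

For (c), compute centers $c$ of unconstrained cost at most $\rho_0\OPT$, for a constant $\rho_0\ge1$~\cite{JV}. Send all of $A_i$ to the center nearest $\mu_i$. This is accordant. For each $x\in A_i$, the squared distance from $\mu_i$ to that center is at most $2\|x-\mu_i\|^2+2\min_j\|x-c_j\|^2$. By~\eqref{mean}, $\textsc{Assign}(c)$ costs at most $(3+2\rho_0)W$.
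\end{proof}

The output of Algorithm 1 is therefore always accordant. Step 3 examines $(nL)^{O(L)}$ tuples. If $L\ge n$, we let it try all $k^n$ clusterings instead. The other steps are polynomial, so the running time is $n^{O(L)}=n^{O(h/(\gamma\eta))}$.

\section{Qualitative Guarantees}

A dataset has the \emph{$(\alpha,\epsilon)$-property}~\cite{BBG} if $\Phi(C)\le\alpha\OPT$ implies $\dist(C,C^*)<\epsilon$. We ask for this only among accordant clusterings. Distances are multiples of $1/n$, so we always take $\epsilon\ge1/n$.

\begin{definition}
An instance is \emph{$(1+\gamma,\epsilon)$-accordant stable} if every accordant $C$ with $\Phi(C)\le(1+\gamma)W$ satisfies $\dist(C,A)<\epsilon$.
\end{definition}

\begin{definition}[Core~\cite{DAW}]
The \emph{core} of $C_i$ consists of the $z\in C_i$ such that $\|x-z\|<\|x-y\|$ for all $x\in C_i$ and $y\notin C_i$.
\end{definition}

For example, put $n/4$ points at each corner of a square. Let the left and right sides be the groups, with $k=r=2$ and $t=1$. This instance is $(1+\gamma,1/n)$-accordant stable for every $\gamma<1$. Yet the cores of $A$ are empty, and the $(\alpha,\epsilon)$-property fails for all $\alpha\ge1$ and $\epsilon\le1/2$.

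The results below are proved in the supplementary material that follows the references.

\begin{thm}\label{main}
Let the instance be $(1+\gamma,\epsilon)$-accordant stable, with $0<\eta\le\gamma\le1$. In time $n^{O(h/(\gamma\eta))}$, Algorithm 1 deterministically outputs an accordant clustering $C$ with the following properties.
\begin{enumerate}
\item[(a)] $\dist(C,A)=O(\epsilon/\gamma)$, with an absolute implied constant.
\item[(b)] If every $h$ clusters of $A$ together contain at least $\epsilon n$ points, then $\Phi(C)\le(1+\eta)W$ and $\dist(C,A)<\epsilon$.
\end{enumerate}
With the default parameters, the running time is $n^{O(1/\gamma^2)}$.
\end{thm}

In the setting of~\cite{DAW}, we take ``near-optimal'' to mean of cost at most $\alpha\OPT$. Any constant slack in this bound makes the cores unnecessary.

\begin{cor}\label{cor}
Let $X$ have the $(\alpha,\epsilon)$-property, and let $(1+\gamma)W\le\alpha\OPT$ with $\gamma\in(0,1]$. Then the instance is $(1+\gamma,2\epsilon)$-accordant stable. If some clustering of cost at most $\alpha\OPT$ has all clusters of size at least $\epsilon' n$, then an accordant $C$ with $\dist(C,A)<2\epsilon$ can be found deterministically in time $n^{O(\lceil\epsilon/\epsilon'\rceil/\gamma^2)}$.
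\end{cor}

When cores are present, no slack is needed.

\begin{thm}\label{cores}
Let $X$ have the $(\alpha,\epsilon)$-property with $\alpha>1$, and put $\gamma=\min(\alpha-1,1)$. Suppose an accordant clustering $B$ has cost at most $\alpha\OPT$ and cores of size at least $\epsilon' n>0$. Then a deterministic algorithm running in time $(1/\epsilon')^{O(\epsilon/(\gamma\epsilon'))}$ finds an accordant $C$ with $\Phi(C)\le\Phi(B)$ and $\dist(C,A)<2\epsilon$. In particular, $C$ is an exact accordant optimum if $B$ is.
\end{thm}

Without constraints, error $O(\epsilon/\gamma)$ takes polynomial time with an exponent independent of $\gamma$~\cite{BBG}. With accordance, the exponent in Theorem~\ref{main}(a) is necessary.

\begin{thm}\label{lower}
Assume randomized Gap-ETH, and fix a constant $c_0$ and a function $f$. No algorithm achieves $\dist(C,A)\le c_0\epsilon/\gamma$ on all $(1+\gamma,\epsilon)$-accordant stable instances $\mathcal I$ in time $f(\gamma)\,|\mathcal I|^{o(1/\gamma^2)}$.
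\end{thm}

\section{Discussion}

Stability among accordant clusterings suffices for recovery, and under Gap-ETH the best exponent for error $O(\epsilon/\gamma)$ is $\Theta(1/\gamma^2)$. These are guarantees for new algorithms, not for randomly initialized Akmeans, and our constants are too large for practical use. The proof of Theorem~\ref{main}(b) uses only closure under merging and Lemma~\ref{assign}(a), so it applies to any constraint with these two properties.

We have not shown that the error $O(\epsilon/\gamma)$ or the dependence on $h$ is optimal. Our lower bound also uses a small value of $t$, and a smaller exponent may be possible when $t$ is a constant.

\appendix
\section*{Supplementary Material}

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}

If $U=0$, then $V$ is optimal and we are done. Assume $U>0$, so that $0<\lambda\le\gamma W/h$.

We use the following \emph{coloring observation} twice. Let $J\subseteq[k]$ carry nonnegative weights, and let $\pi:J\to[k]$ have no fixed point. Then some $J'\subseteq J$ with at least a third of the weight satisfies $\pi(J')\cap J'=\emptyset$. Indeed, in the graph with edges $\{i,\pi(i)\}$, no subgraph has more edges than vertices. The graph is therefore $3$-colorable, and we take the heaviest color class in $J$.

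\subsection{Which step is executed}

\begin{lem}\label{match}
Let $P,Q$ be any clusterings, let $\beta>0$, and put $\tau=\nu_\beta(P)+(\Phi(P)+\Phi(Q))/\beta$. After relabeling $Q$, there is a set $I\subseteq[k]$ with $|I|\ge k-96\tau$ such that
\[
\sum_{i\in I}\frac{|P_i\triangle Q_i|}{|P_i|}\le16\tau .
\]
For each $i\in I$, the cluster $P_i$ is nonempty, $|P_i\triangle Q_i|\le|P_i|/2$, and $Q_i$ is $\beta/32$-isolated.
\end{lem}

\begin{proof}
If $P$ has only one nonempty cluster, then $\tau\ge k-1$ and $I=\emptyset$ works. Otherwise write $D_i=D_i(P)<\infty$. For $x\in P_i\cap Q_j$, let $u(x)=\|\mu(P_i)-\mu(Q_j)\|^2$. Then
\[
\sum_xu(x)\le2(\Phi(P)+\Phi(Q))\le2\beta\tau.
\]
Suppose $P_i$ is $\beta$-isolated and no mean of $Q$ is closer than $D_i/4$ to $\mu(P_i)$. Then $P_i$ contributes more than $\beta/16$ to this sum. There are at most $32(\Phi(P)+\Phi(Q))/\beta$ such clusters. Hence at least $k-32\tau$ clusters $P_i$ are $\beta$-isolated and have a mean of $Q$ closer than $D_i/4$.

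The open balls of radius $D_i/2$ around their means are disjoint. Since $Q$ has at most $k$ means, counted with multiplicity, at most $32\tau$ of these balls contain two or more. Let $J$ index the other balls, so $|J|\ge k-64\tau$. Relabel $Q$ so that the mean in ball $i\in J$ is $\mu(Q_i)$.

For $i\in J$, we have $u(x)\ge(D_i/2)^2$ on $P_i\setminus Q_i$ and $u(x)\ge(3D_i/4)^2$ on $Q_i\setminus P_i$. Each point lies in at most two symmetric differences, so
\[
\sum_{i\in J}\frac{|P_i\triangle Q_i|}{|P_i|}
\le\sum_{i\in J}\frac{4}{|P_i|D_i^2}\sum_{x\in P_i\triangle Q_i}u(x)\le16\tau .
\]
Form $I$ by discarding the at most $32\tau$ indices whose ratio exceeds $1/2$. For $i\in I$, we have $|Q_i|\ge|P_i|/2$ and $D_i(Q)\ge D_i/4$. Thus $Q_i$ is $\beta/32$-isolated.
\end{proof}

\begin{lem}\label{branch}
If $\nu_\lambda(A)\le4h$, then Step 3 is executed. This inequality holds under the assumptions of Theorem~\ref{main}(b).
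\end{lem}

\begin{proof}
Apply Lemma~\ref{match} with $P=A$, $Q=V$ and $\beta=\lambda$. Here $\tau\le4h+2\rho h/\gamma\le3\rho h/\gamma$. Hence $\nu_{\lambda/32}(V)\le96\tau\le H$.

Under the assumptions of (b), fewer than $h$ clusters of $A$ are empty. Suppose $3h$ nonempty clusters are not $\lambda$-isolated, and let $\pi$ send each to the cluster with the nearest other mean. By the coloring observation, we can choose $h$ of them, none of which is the target of another. Merge each into its target. The result is accordant, and by~\eqref{mean} it costs at most $W+h\lambda\le(1+\gamma)W$.

It has $h$ fewer nonempty clusters than $A$. Every matching therefore pairs at least $h$ nonempty clusters of $A$ with empty clusters. Its distance from $A$ is then at least $\epsilon$, contradicting stability.
\end{proof}

\subsection{Analysis of Step 3}

\begin{lem}\label{list}
If Step 3 is executed, its output costs at most $(1+\eta)W$.
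\end{lem}

\begin{proof}
Apply Lemma~\ref{match} with $P=V$, $Q=A$ and $\beta=\lambda/32$. Now $\tau\le H+64\rho h/\gamma\le2H$. Empty clusters of $A$ need no center, so we ignore them. For each other $i$, define a base point $b_i$ and a set $Z_i$ with signs $\sigma_i$ as follows.
\begin{itemize}
\item For $i\in I$, let $b_i=\mu(V_i)$ and $Z_i=A_i\triangle V_i$. The sign is $+1$ on $A_i\setminus V_i$ and $-1$ on $V_i\setminus A_i$.
\item For $i\notin I$, let $b_i$ be a point of $A_i$ nearest $\mu_i$, and let $Z_i=A_i$ with all signs $+1$.
\end{itemize}
At most $96\tau\le L$ base points have been replaced. Since $\sum_{x\in V_i}(x-\mu(V_i))=0$, both cases give
\begin{equation}\label{signed}
\mu_i=b_i+\frac1{n_i}\sum_{x\in Z_i}\sigma_i(x)(x-b_i).
\end{equation}
Put $\Delta_i=|Z_i|/n_i$ and $E_i=\sum_{x\in Z_i}\|x-b_i\|^2$. For $i\in I$ we have $n_i\ge|V_i|/2$, and for $i\notin I$ we have $\Delta_i=1$. Therefore
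\[
\sum_i\Delta_i\le32\tau+96\tau\le256H .
\]

For $i\notin I$, identity~\eqref{mean} gives $E_i\le2\Phi(A_i)$. For $i\in I$, we have $|A_i\cap V_i|\ge|V_i|/2\ge n_i/3$. Summing $\|\mu_i-b_i\|^2\le2\|x-\mu_i\|^2+2\|x-b_i\|^2$ over $A_i\cap V_i$ gives $n_i\|\mu_i-b_i\|^2\le6(\Phi(A_i)+\Phi(V_i))$. Hence
\[
E_i\le\Phi(V_i)+\Phi(A_i)+n_i\|\mu_i-b_i\|^2\le7(\Phi(A_i)+\Phi(V_i)).
\]
In total, $\sum_iE_i\le14\rho W$.

If $Z_i$ is empty, take $c_i=b_i=\mu_i$. Otherwise draw $x$ uniformly from $Z_i$ and let $Y=\Delta_i\sigma_i(x)(x-b_i)$. By~\eqref{signed},
\[
\mathbb EY=\mu_i-b_i,\qquad n_i\,\mathbb E\|Y\|^2=\Delta_iE_i .
\]
Let $L_i=\lfloor\Delta_i/\theta\rfloor$. If $L_i=0$, take $c_i=b_i$, so that $n_i\|c_i-\mu_i\|^2\le\Delta_iE_i\le\theta E_i$. If $L_i\ge1$, let $c_i$ be $b_i$ plus the average of $L_i$ independent copies of $Y$. Some outcome satisfies $n_i\|c_i-\mu_i\|^2\le\Delta_iE_i/L_i\le2\theta E_i$, and we fix it.

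The tuple $c$ uses $\sum_iL_i\le L$ additions, with coefficients $\pm|Z_i|/(n_iL_i)$. So Step 3 examines it. Assigning $A_i$ to $c_i$ costs at most $W+28\theta\rho W=(1+\eta)W$, and $\textsc{Assign}(c)$ costs no more.
\end{proof}

\subsection{Analysis of Step 4}

Assume that the instance is stable and that Step 4 is executed. By Lemma~\ref{branch}, some cluster of $A$ is not $\lambda$-isolated.

Fix witnesses in $A$ for $r$ distinct groups. The \emph{atoms} are these witnesses and all remaining single points. Each atom lies in one group and in one cluster of $A$. Any clustering that keeps every atom whole is accordant. If such a clustering costs at most $(1+\gamma)W$, stability says that it differs from $A$ on fewer than $s$ points under some matching.

\begin{lem}\label{split}
No cluster of $A$ contains two disjoint unions of atoms with at least $s$ points each.
\end{lem}

\begin{proof}
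Either $A$ has an empty cluster, or a merge of cost at most $\lambda\le\gamma W$ creates one. Suppose $A_i$ contains two such unions, and move one into the empty cluster. Splitting a cluster does not increase the cost. Every resulting cluster now misses at least $s$ points of $A_i$, contradicting stability.
\end{proof}

Call an atom, and each of its points, \emph{heavy} if the atom has at least $4s$ points, and \emph{light} otherwise. Let $\ell_i$ be the number of light points in $A_i$. Lemma~\ref{split} has two consequences.
\begin{enumerate}
\item[(S1)] At most one group has $s$ or more points in $A_i$. Indeed, each $X_g\cap A_i$ is a union of atoms.
\item[(S2)] $\ell_i<6s$. Otherwise, collect light atoms until their total first reaches $s$. This total is below $5s$, so more than $s$ light points remain.
\end{enumerate}

Call a nonempty cluster $A_i$ \emph{crowded} if another nonempty cluster $A_j$ satisfies $\|\mu_i-\mu_j\|\le6\delta$ and $2n_j\ge\ell_i$. If two clusters have means within $6\delta$, the smaller is crowded. So the means of uncrowded clusters are more than $6\delta$ apart. Put $F=W/\delta^2\le300\rho s/\gamma$.

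\begin{lem}\label{crowd}
Crowded clusters contain at most $F+6s$ light points in total.
\end{lem}

\begin{proof}
Call an atom $S\subseteq A_i$ \emph{central} if $\|\mu(S)-\mu_i\|\le\delta$. By~\eqref{mean}, noncentral atoms contain at most $F$ points. Suppose the central light atoms in crowded clusters contain at least $6s$ points.

For each crowded $A_i$, let $\pi(i)$ be an index $j$ as in the definition. The coloring observation gives a set $J'$ with $\pi(J')\cap J'=\emptyset$ whose clusters hold at least $2s$ of these points. Choose central light atoms from those clusters, with total size in $[2s,6s)$. Move each from its cluster $i$ to cluster $\pi(i)$. Its mean is within $7\delta$ of $\mu_{\pi(i)}$. By~\eqref{mean}, the cost grows by at most $6s\cdot49\delta^2\le\gamma W$.

A receiving cluster $j$ now consists of all of $A_j$ and pieces of other clusters $A_i$, of sizes $m_i\le\ell_i\le2n_j$. If it is matched with one of these $A_i$, it has $n_j+\sum_{i'\ne i}m_{i'}\ge\frac12\sum_{i'}m_{i'}$ mismatched points. Under any other match, all the moved points in it are mismatched. So every matching has at least $s$ mismatches, a contradiction.
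\end{proof}

Call a point \emph{bad} if it belongs to one of the following sets, and \emph{good} otherwise.
\begin{itemize}
\item $R_1$: points farther than $\delta$ from the mean of their cluster in $A$.
\item $R_2$: points of heavy atoms that have fewer than $2s$ points outside $R_1$.
\item $R_3$: light points of crowded clusters.
\item $R_4$: light points of uncrowded clusters $A_i$ for which at least $s$ points of $X\setminus A_i$ lie within $3\delta$ of $\mu_i$.
\end{itemize}

\begin{lem}\label{graph}
There are at most $16F+42s$ bad points. Two good points are joined in Step 4(b) if and only if they lie in the same cluster of $A$.
\end{lem}

\begin{proof}
We have $|R_1|\le F$. More than half of each atom in $R_2$ lies in $R_1$, so $|R_2|\le2F$. Lemma~\ref{crowd} gives $|R_3|\le F+6s$.

To bound $R_4$, let $A_i$ be uncrowded, and let $y\in A_j\setminus R_1$ be within $3\delta$ of $\mu_i$, with $j\ne i$. Then $\|\mu_i-\mu_j\|\le4\delta$, so $A_j$ is crowded. Since $A_i$ is uncrowded, $2n_j<\ell_i<6s$, so $A_j$ has no heavy atom. Thus $y\in R_3$.

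The balls of radius $3\delta$ around uncrowded means are disjoint. Each cluster contributing to $R_4$ contributes fewer than $6s$ points, and its ball contains at least $s$ points of $R_1\cup R_3$. Hence $|R_4|\le6(2F+6s)$. Adding the four bounds proves the first claim.

Now let $x,y\in A_i$ be good, so $\|x-y\|\le2\delta$. If $x$ is marked, its group has at least $s$ points in $A_i$. This is clear when $x$ is heavy. When $x$ is light, the $2s$ points that mark it lie within $3\delta$ of $\mu_i$, and fewer than $s$ of them are outside $A_i$ because $x\notin R_3\cup R_4$. The same holds for $y$. By (S1), if both are marked then they belong to the same group. So they are joined.

Finally, let $x\in A_i$ and $y\in A_j$ be good, with $i\ne j$ and $\|x-y\|\le2\delta$. Then $\|\mu_i-\mu_j\|\le4\delta$. They cannot both be light, since one of their clusters is crowded. If $x$ is light and $y$ is heavy, then $2n_j\ge8s>\ell_i$, which puts $x$ in $R_3$. The reverse case is symmetric, so both are heavy.

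Both are then marked, since neither lies in $R_1\cup R_2$. Their atoms are distinct witnesses, so they belong to different groups. Hence $x$ and $y$ are not joined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If Step 3 is executed, Lemma~\ref{list} and stability give $\Phi(C)\le(1+\eta)W$ and $\dist(C,A)<\epsilon$. Together with Lemma~\ref{branch}, this proves (b).

Suppose Step 4 is executed, and let $b$ be the number of bad points. By Lemma~\ref{graph}, the good points induce disjoint cliques. Every deleted path therefore contains a bad point, so at most $3b$ points are deleted.

The remaining graph has no induced path on three vertices, so its components are cliques. Two surviving good points thus share a component exactly when they share a cluster of $A$. In particular, at most $k$ components contain good points. The other components have at most $b$ points in total, so keeping the $k$ largest discards at most $b$ points.

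Match each kept component that contains good points with their cluster in $A$. Only bad, deleted or discarded points can be mismatched, and there are at most $5b$ of them. After \textsc{Repair}, the distance from $A$ is at most $10b/n$. This is $O(\epsilon/\gamma)$, because $b=O(s/\gamma)$ and $s\le2\epsilon n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Any two clusterings of cost at most $\alpha\OPT$ are at distance less than $2\epsilon$. This gives accordant stability. It also shows that every $h$ clusters of $A$ contain at least $h\epsilon' n-2\epsilon n$ points. Apply Theorem~\ref{main}(b) with $2\epsilon$ in place of $\epsilon$, $h=\lceil4\epsilon/\epsilon'\rceil$ and $\eta=\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{cores}}

We use the following result of~\cite{BBG}. Given $\gamma$, $\epsilon$ and a $k$-means instance with the $(1+\gamma,\epsilon)$-property, a clustering at distance $O(\epsilon+\epsilon/\gamma)$ from $C^*$ can be computed in polynomial time. Call it $C'$. Then $\dist(C',B)\le c_1\epsilon/\gamma$ for an absolute constant $c_1$. Label $B$ so that the identity is a best matching with $C'$.

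Join each point to its $\lceil\epsilon' n\rceil$ nearest points, counting itself. For $x\in B_i$, every core point of $B_i$ is strictly closer to $x$ than every point outside $B_i$. So no edge leaves $B_i$. Each connected component therefore lies within a cluster of $B$ and has at least $\epsilon' n$ points. There are at most $1/\epsilon'$ components, and $k\le1/\epsilon'$.

Give each component its most frequent label in $C'$. If this differs from its label in $B$, then $C'$ and $B$ disagree on at least half of the component. So at most $2c_1\epsilon/(\gamma\epsilon')$ components have the wrong label.

Try all ways of changing at most that many labels, and return the cheapest accordant result $C$. There are $(1/\epsilon')^{O(\epsilon/(\gamma\epsilon'))}$ candidates, and $B$ is one of them. Hence $W\le\Phi(C)\le\Phi(B)\le\alpha\OPT$, and both $A$ and $C$ are at distance less than $\epsilon$ from $C^*$. \qed

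\section{Proof of Theorem~\ref{lower}}

Notation introduced in this section is local to it. We reduce from the following problem. The input is a $\Delta$-regular loopless multigraph on $\kappa$ vertices, with label sets $\Sigma_v$ and maps $\pi_{v,e}:\Sigma_v\to\Sigma_e$ for $v\in e$. A labeling $\sigma$ satisfies $e=uv$ if $\pi_{u,e}(\sigma_u)=\pi_{v,e}(\sigma_v)$. In a \emph{yes} instance, some labeling satisfies every edge. In a \emph{no} instance, every labeling satisfies less than a fifth of the edges.

Manurangsi~\cite[Theorem 9, with right degree $2$]{Man} proves that, under randomized Gap-ETH, these cases cannot be distinguished in time $f(\kappa)\cdot(\text{input size})^{o(\kappa)}$ for any $f$. We may assume that $\kappa$ exceeds any fixed constant.

\subsection{A set system}

We first apply a standard covering construction in the style of Feige~\cite{Feige}. Embed each $\Sigma_e$ in $\mathbb F_2^b$, where $b\ge1$ and $2^b$ is polynomial in the input size. Give the two ends of each edge the values $o_{v,e}=0$ and $1$. Let $\Omega=E\times\mathbb F_2^b\times\mathbb F_2$, where $E$ is the edge set. For every vertex $v$ and label $\sigma\in\Sigma_v$, the indexed family $\mathcal S$ contains
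\[
S_{v,\sigma}=\{(e,y,\langle y,\pi_{v,e}(\sigma)\rangle+o_{v,e}) : e\ni v,\ y\in\mathbb F_2^b\}.
\]
Each set has size $w=\Delta2^b$, and $K:=|\Omega|=\kappa w$. Two sets of the same vertex share at least $w/2$ elements. Two sets at opposite ends of $e$ share no element over $e$ if their labels satisfy $e$, and $2^{b-1}$ such elements otherwise. In a yes instance, some choice of one set per vertex therefore partitions $\Omega$.

\begin{lem}\label{squares}
In a no instance, assign each element to at most one set containing it, and let $n_S$ elements be assigned to $S$. Then $\sum_Sn_S^2\le0.9\,Kw$.
\end{lem}

\begin{proof}
Call $S$ \emph{big} if $n_S>3w/4$. Each vertex has at most one big set. Suppose $z$ vertices have none. The big sets label the other vertices, and violate at least $\frac45\cdot\frac{\kappa\Delta}2-z\Delta$ edges between them. No element lies in more than two big sets, so their union has size at most $(\kappa-z)w-\frac w2\max(0,\frac{2\kappa}5-z)$. Hence
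\[
\sum_{S\text{ big}}\Big(n_S-\frac{3w}4\Big)\le\frac{(\kappa-z)w}4-\frac w2\max\Big(0,\frac{2\kappa}5-z\Big)\le\frac{3K}{20}.
\]
Now sum $n_S^2\le\frac{3w}4n_S+w\max(0,n_S-\frac{3w}4)$ over all $S$.
\end{proof}

\subsection{The clustering instance}

Set
\[
\ell=\lceil\sqrt\kappa\,\rceil,\quad a=100\ell w,\quad \zeta=\frac wa,\quad
\Gamma=\zeta K,\quad \gamma=\frac\zeta{50},\quad T=|\mathcal S|+4 .
\]
Then $1/\gamma^2=\Theta(\kappa)$ and $\gamma K=0.02\Gamma$. For large $\kappa$ we also have $2w<0.01\Gamma$. Divide the vertices into $N\le\ell$ blocks of at most $\ell$ vertices each.

Take $t=1/T$ and $r=m$, so every group needs a witness. A \emph{filler} is a point that forms a group by itself, and so imposes no constraint. To \emph{pin} a location, put $2K/\xi^2$ fillers there, where $\xi=1/(3(Na+2K))$. The other groups are one group for each element of $\Omega$ and two \emph{pile groups}. The points lie in the following regions, placed at mutual distance at least $3K$.

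\begin{itemize}
\item \emph{A star for each block.} In local coordinates it has a hub at the origin, holding $a$ fillers. For each set $S$ belonging to a vertex of the block, it has a pinned leaf at a separate standard unit vector. Each element of $S$ has one point at that leaf. Each element whose edge meets the block has one point at the hub. There are at most $2\ell w$ such elements.
\item \emph{A bridge.} This consists of two pinned locations at squared distance $2(1-\zeta)$. Every element has one point at each.
\item \emph{$T$ dumps.} Each dump is a single location and is a region of its own. Pad every element group to size $T+1$, using at most one point per dump.
\item \emph{A pair of piles.} Let $n_0$ count all the points placed so far, and let $M=100Tn_0$. The piles are two locations at squared distance $0.14\Gamma/M$. Each pile group has $M$ points at its own pile and $M(T-1)/T$ points at every dump.
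\end{itemize}

A witness for an element is a pair of points, and a witness for a pile group has $M$ points. Let $k$ be the number of pinned locations plus $T+N+2$. A rational squared distance $p/q$ is realized by $pq$ coordinates equal to $1/q$, so the instance has polynomial size.

\paragraph{Upper bounds on $W$.}
In both constructions below, the points not mentioned form one cluster per location, at zero cost. Both use $k$ clusters.

In any instance, we can put all the element points of the bridge in one cluster and join the two piles. These clusters cost $(1-\zeta)K$ and $0.07\Gamma$. Thus
\begin{equation}\label{up1}
W\le K-0.93\Gamma .
\end{equation}
In a yes instance, we can instead keep the piles apart and choose one set per vertex so as to partition $\Omega$. Move the element points of the chosen leaves into their hub clusters. A hub cluster that receives $j\le\ell$ leaves has at most $103\ell w$ points, so it costs at most $jw-jw^2/(103\ell w)$. Thus
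\begin{equation}\label{up2}
W\le K-\tfrac{100}{103}\Gamma\le K-0.97\Gamma\qquad\text{in a yes instance.}
\end{equation}

\paragraph{The structure of cheap clusterings.}
Let $C$ be accordant with cost at most $(1+\gamma)W$. By~\eqref{up1}, this is less than $K$, so no cluster meets two regions. A dump has fewer than $M$ points of either pile group, so each pile lies wholly in one cluster.

Each pinned location has a cluster mean within $\xi$ of it, since its fillers would otherwise cost at least $2K$. Choose one such cluster per location and call it pinned. These clusters are distinct. Call the other nonempty clusters in the stars and the bridge \emph{free}. After the pinned clusters, one cluster per dump and one for the piles, at most $N+1$ clusters remain.

Fix a witness pair for each element. It lies in a star or in the bridge. In those regions we count only the cost of these pairs and of the hub fillers, a total of $2K+Na$ points. We measure distances in a pinned cluster from its pinned location. These distances are at most $\sqrt2$, so this overstates the total cost by at most $3\xi(2K+Na)=1$.

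A pair in the bridge pays at least $1-\zeta$. If the bridge has no free cluster, the pair pays $2(1-\zeta)\ge1$.

Consider a star containing $y$ witness pairs. A pair of two leaf points pays at least $1$ in any cluster. So does a hub--leaf pair in a pinned cluster. Suppose a free cluster with mean $c$ contains $n_S\le w$ hub--leaf pairs using leaf $S$, with $y'=\sum_Sn_S>0$. These pairs pay
\[
y'-2\sum_Sn_Sc_S+2y'\|c\|^2\ \ge\ y'-\frac{\sum_Sn_S^2}{2y'}\ \ge\ y'-\frac w2 .
\]
This gives three lower bounds on the cost of the star.
\begin{enumerate}
\item[(i)] With $j$ free clusters, it pays at least $y-jw/2$.
\item[(ii)] With no free cluster, it pays at least $y+a$, since each hub filler pays $1$.
\item[(iii)] With exactly one free cluster, it pays at least $y-\sum_Sn_S^2/a$, which is at least $(1-\zeta)y$.
\end{enumerate}
To see (iii), note that the hub fillers pay at least $a\min(1,\|c\|^2)$. If $\|c\|\ge1$, the total is at least $y-w/2+a\ge y$. Otherwise it is at least $y-2\sum_Sn_Sc_S+a\|c\|^2\ge y-\sum_Sn_S^2/a$.

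If some star had no free cluster, (i) and (ii) would give
\[
\Phi(C)\ge K-\Gamma+a-(N+1)w/2-1>K,
\]
using $\Gamma\le\ell w/100$ and $N\le\ell$. So every star has a free cluster, and at most one \emph{spare} cluster remains. Apply (i) to a star with two free clusters, if there is one, and (iii) to the others. This gives
\begin{equation}\label{low1}
\Phi(C)\ge K-0.93\Gamma-2w\qquad\text{if the piles share a cluster.}
\end{equation}
In a no instance, Lemma~\ref{squares} bounds the total of the terms $\sum_Sn_S^2/a$ by $0.9\Gamma$. In that case,
\begin{equation}\label{low2}
\Phi(C)\ge K-0.9\Gamma-2w\qquad\text{if the bridge has no free cluster.}
\end{equation}

\paragraph{Stability and decoding.}
In a yes instance, \eqref{up2} gives $\Phi(C)\le K-0.95\Gamma$. By~\eqref{low1}, the piles are in different clusters. This uses the spare cluster, so each dump is a single cluster.

In a no instance, \eqref{up1} gives $\Phi(C)\le K-0.91\Gamma$. By~\eqref{low2}, the spare cluster is in the bridge. So the piles share a cluster, and again each dump is a single cluster.

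In either case, all accordant $(1+\gamma)$-approximations agree on the points of the two pile groups. Put $\epsilon=1/(100T^2)$. Since $n=2TM+n_0$, we have $n_0/n<\epsilon$. Both yes and no instances therefore produce $(1+\gamma,\epsilon)$-accordant stable instances.

Let $C^{\rm yes}$ have one cluster for each pile and each dump, with all other points added to the first dump's cluster. Let $C^{\rm no}$ be the same clustering with the piles merged. The optimum $A$ is within $\epsilon$ of the correct one of these, and
\[
\dist(C^{\rm yes},C^{\rm no})=M/n\ge1/(3T).
\]
Since $T\ge\kappa$ and $1/\gamma=5000\ell$, we have $c_0\epsilon/\gamma+\epsilon<1/(6T)$ for large $\kappa$. A clustering within $c_0\epsilon/\gamma$ of $A$ is therefore strictly closer to the correct one of $C^{\rm yes}$ and $C^{\rm no}$. Both distances can be computed by bipartite matching.

An algorithm as in the theorem would thus distinguish yes from no instances in time $f'(\kappa)\cdot(\text{input size})^{o(\kappa)}$ for some $f'$, contradicting~\cite{Man}. \qed

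\end{document}
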